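# Testing Separability of Large Panels of Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the covariance, or an autocovariance, of a panel of functional time series is separable when the panel size $S$ may be much larger than the series length $N$. The theory of Constantinou, Kokoszka and Reimherr (2018) covers a fixed panel and fixed alternatives. We extend it, with a modified statistic, to growing panels and local alternatives. If the dependence coefficients decay like $k^{-\alpha}$, the test has asymptotically exact size and detects departures of any order larger than $N^{-1/2}$, provided $S=o(N^{2\alpha-1})$. No test can improve this exponent: the minimax squared separation rate is $\min\{1,\,N^{-1}+S^{1/2}N^{-\alpha-1/2}\}$. Neither Gaussianity, linearity nor dimension reduction is used.

## 1 Introduction

Let $X_{ns}(t)$, $t\in[0,1]$, be the curve recorded in period $n\le N$ for member $s\le S$ of a stationary panel. The panel is *separable* at lag $h$ if
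$$
\operatorname{Cov}\big(X_{ns}(t),X_{n+h,s'}(t')\big)=c_1(s,s')\,c_2(t,t'). \tag{1.1}
$$
The savings offered by (1.1) are greatest when $S$ is large, as in a monitoring network or a broad portfolio.

For independent surfaces, (1.1) is tested by Aston *et al.* (2017), Constantinou *et al.* (2017) and Bagchi and Dette (2020). Constantinou *et al.* (2018) allow serial dependence. For a fixed $L^4$–$m$–approximable panel, they obtain a weighted chi–square null limit and consistency against fixed alternatives. Their statistic divides by the trace of the autocovariance, which may vanish if $h\ge1$. It is calibrated by projecting on principal components and estimating a long–run covariance. Dette *et al.* (2022, 2025) remove the projections, and treat measures of nonseparability and the supremum norm, again for a fixed process. Bai *et al.* (2026) consider one scalar random field and finitely many lags. Growing dimension is studied by Sung and Hoff (2025) and Masak *et al.* (2026), for independent matrices.

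This paper treats serial dependence and growing dimension together, and finds that they interact. Let $d$ be the normalized Hilbert–Schmidt distance from separability, and let the dependence coefficients be $k^{-\alpha}$, $\alpha>1$. The smallest detectable $d^2$ has the following order.

| Panel size | Minimax order of $d^2$ |
|---|---|
| $S\le N^{2\alpha-1}$ | $N^{-1}$ |
| $N^{2\alpha-1}\le S\le N^{2\alpha+1}$ | $S^{1/2}N^{-\alpha-1/2}$ |
| $S\ge N^{2\alpha+1}$ | $1$ |

For $S=o(N^{2\alpha-1})$ we give a test of asymptotically exact size that attains the first rate without knowledge of $\alpha$. Summable dependence alone permits $S=O(N)$, and geometric decay permits $\log S=o(N)$.

Several ingredients are borrowed. The rank one description of (1.1) is due to Van Loan and Pitsianis (1993), and $d$ is the optimal–approximation distance of Dette *et al.* (2022). Discarding diagonal terms is standard in high–dimensional covariance testing (Chen *et al.*, 2010), and Wang and Shao (2020) also discard pairs that are close in time. Calibration by sign changes follows Canay *et al.* (2017); see Wang and Xu (2022) for quadratic statistics. Liu *et al.* (2021) match a dependent null with a mixture of independent alternatives in a change point problem. Pitt and Walker (2005) and Fox and West (2011) build stationary processes from conjugate priors. The new steps are a sharp decoupling bound for sample autocovariances, a correction that avoids estimating $c_1$, and a separable process showing that the decoupling error is unavoidable.

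Section 2 gives the assumptions, Section 3 the test and the theorems, and Section 4 the algorithm. Proofs are in the Supporting Information. No numerical study is reported.

## 2 Assumptions and formulation of the problem

Put $\mathbb L=L^2([0,1])$ and $\nu_p(X)=(E\|X\|^p)^{1/p}$. A panel $x=(x_1,\dots,x_S)$ is identified with the operator $f\mapsto(\langle x_s,f\rangle)_{s\le S}$ from $\mathbb L$ to $\mathbb R^S$, so $x^*a=\sum_sa_sx_s$. Norms and inner products of operators are Hilbert–Schmidt. For a trace class operator $T$ and a unit vector $f$, write
$$
\|T\|_+=\|T\|+|\operatorname{Tr}T|,\qquad \Pi_f=I-ff^*.
$$
Note that $|\operatorname{Tr}(\Pi_fT)|\le\|T\|_+$.

Let $\mathbb K$ be the space of Hilbert–Schmidt operators from $\mathbb L\otimes\mathbb L$ to $\mathbb R^S\otimes\mathbb R^S$. For panels $x,y$, define $x\boxtimes y\in\mathbb K$ by $(x\boxtimes y)(f\otimes g)=xf\otimes yg$. Fix $h\ge0$, let $\mu=EX_0$, and set
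$$
C=E[(X_0-\mu)\boxtimes(X_h-\mu)].
$$
This is the left side of (1.1), with rows indexed by $(s,s')$ and columns by $(t,t')$. So (1.1) holds exactly when $C$ has rank at most one. Splitting off a leading singular triple, write
$$
C=\sigma uv^*+\Delta,\qquad \|u\|=\|v\|=1,\quad \Delta v=0,\quad \Delta^*u=0.
$$
Then $d=\|\Delta\|$ is the distance from $C$ to the separable kernels, and we test
$$
H_0:\ d=0\qquad\text{vs.}\qquad H_A:\ d>0 .
$$

We impose the approximability condition of Hörmann and Kokoszka (2010) on linear combinations of the series. Given a nonnegative definite $S\times S$ matrix $A$ and a random panel $X$, let $[X]$ be the smallest constant such that
$$
\nu_4(X^*a)\le[X]\,\|A^{1/2}a\|,\qquad \nu_4(\langle X,y\rangle)\le[X]\,\|A^{1/2}y\| \tag{2.1}
$$
for all $a\in\mathbb R^S$ and all nonrandom panels $y$. Throughout, $(\delta_k)_{k\ge1}$ is a fixed positive, nonincreasing, summable sequence. In particular, $k\delta_k\to0$.

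**Definition 2.1.** Let $1\le r\le S$. Suppose $X_n=F(\varepsilon_n,\varepsilon_{n-1},\dots)$ with iid $\varepsilon_n$. Let $X_n^{(k)}$ be obtained by replacing $\varepsilon_{n-k},\varepsilon_{n-k-1},\dots$ with independent copies. The process belongs to $\mathcal P(S,r)$ if, for some $A$ with $\operatorname{Tr}A^2\le1$ and $(\operatorname{Tr}A)^2\le r$,
$$
[X_0-\mu]\le1,\qquad [X_0-X_0^{(k)}]\le\delta_k\quad(k\ge1).
$$

The bound on $\operatorname{Tr}A^2$ fixes the unit of measurement, and implies $d\le\|C\|\le1$. The number $r$ is an effective panel size. The value $r=S$ imposes no further restriction.

**Assumption 2.1.** For each $N$, the data $X_1,\dots,X_N$ come from a process in $\mathcal P(S,r)$. The process, $S$ and $r$ may depend on $N$. With $X_0'$ an independent copy of $X_0$, the variables $\|(X_0-\mu)^*(X_0'-\mu)\|_+^4$ are uniformly integrable over $N$.

**Remark 2.1.** Every fixed $L^4$–$m$–approximable panel satisfies Assumption 2.1 for some $(\delta_k)$, after a rescaling that does not affect the P–value below. Indeed, $A=S^{-1/2}I$ gives $[X]\le S^{1/4}\nu_4(X)$. Monotonicity of $\delta_k$ costs nothing, because $\nu_4(X_0-X_0^{(j)})\le2\nu_4(X_0-X_0^{(k)})$ for $j\ge k$. The setting of Constantinou *et al.* (2018) is therefore included, with no extra moments.

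**Remark 2.2.** Uniform integrability holds if (2.1) holds for $X_0-\mu$ with some exponent $p>4$ and a bounded constant; see the proof of Lemma A.1. An example with growing $S$ is $X_n=A^{1/2}Z_n$, where the coordinates of $Z_n$ are independent, uniformly $L^4$–$m$–approximable, suitably scaled, and bounded in $L^p$. They may be nonlinear. The normalized matrix $A$ is arbitrary, so strong factors are allowed.

## 3 Construction of the test and its asymptotic properties

Fix $B\ge2$ and choose a gap $m\le N/(2B)$. Put $L=\lfloor N/B\rfloor-m-h$ and $t_b=(b-1)\lfloor N/B\rfloor$. Block $b$ consists of the times $t_b+1,\dots,t_b+L+h$. Its sample autocovariance is
$$
\widehat C_b=\frac1L\sum_{i=1}^L(X_{t_b+i}-\bar X_b)\boxtimes(X_{t_b+i+h}-\bar X_b^+),
$$
where $\bar X_b$ and $\bar X_b^+$ are the averages of the $X_{t_b+i}$ and of the $X_{t_b+i+h}$.

For large $S$, $\widehat C_b$ is not consistent for $C$. Products over distinct blocks nevertheless estimate $C^*C$. Define
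$$
\widehat M_{bb'}=\widehat C_b^*\widehat C_{b'},\qquad \widehat M_b=\frac1{B-1}\sum_{b'\ne b}\widehat M_{bb'},\qquad \widehat M=\frac1B\sum_b\widehat M_b .
$$
Let $\hat v$ be a unit eigenvector for the largest eigenvalue of the self–adjoint operator $\widehat M$, and let $\widehat\Pi=\Pi_{\hat v}$. For $b\ne b'$, set
$$
\widehat G_{bb'}=L\left\{\operatorname{Tr}(\widehat\Pi\widehat M_{bb'})-\frac{\langle\widehat\Pi\widehat M_b\hat v,\ \widehat\Pi\widehat M_{b'}\hat v\rangle}{\operatorname{Tr}\widehat M}\right\}, \tag{3.1}
$$
omitting the fraction if $\operatorname{Tr}\widehat M\le0$. The projection removes the temporal factor $v$. The fraction removes the effect of the panel factor $u$ without estimating it. For $e\in\{-1,1\}^B$, put
$$
T(e)=\frac1{B-1}\sum_{b\ne b'}e_be_{b'}\widehat G_{bb'},\qquad \widehat T=T(1,\dots,1),\qquad \hat p=2^{-B}\#\{e:T(e)\ge\widehat T\}. \tag{3.2}
$$

The only condition linking the panel size to $N$ is
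$$
rN\delta_m^2\to0. \tag{3.3}
$$
For a fixed panel, it holds whenever $m\ge\sqrt N$. With $m$ proportional to $N$, it holds in each of these cases:

- $r=O(N)$;
- $\delta_k=k^{-\alpha}$ and $r=o(N^{2\alpha-1})$;
- $\delta_k$ decays geometrically and $\log r=o(N)$.

Let $\Gamma$ be the long–run covariance operator of $(X_n-\mu)\boxtimes(X_{n+h}-\mu)$. Let $P$ be the projection $U\mapsto\Pi_uU\Pi_v$ on $\mathbb K$, and put $Q=P\Gamma P$, with eigenvalues $\gamma_1,\gamma_2,\dots$. These objects depend on $N$ and need not converge.

**Theorem 3.1.** *Suppose Assumption 2.1 and (3.3) hold, $N\|C\|^2\to\infty$, and $Nd^2=O(1)$. Let $U_1,\dots,U_B$ be independent Gaussian elements of $\mathbb K$ with mean $\sqrt L\Delta$ and covariance $Q$. Then the arrays*
$$
(\widehat G_{bb'})_{b<b'}\qquad\text{and}\qquad(\langle U_b,U_{b'}\rangle)_{b<b'}
$$
*are tight, and the Prokhorov distance between their laws tends to zero.*

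This gives the counterpart of the weighted chi–square limit, now including local alternatives.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, the law of $\widehat T$ is approximated in the same sense by that of*
$$
\|\sqrt{BL}\,\Delta+U\|^2-\frac1{B-1}\sum_j\gamma_j\chi_j^2 .
$$
*Here $U$ is centered Gaussian with covariance $Q$, the $\chi_j^2$ have $B-1$ degrees of freedom, and all are independent. Under $H_0$, the first term is $\sum_j\gamma_jZ_j^2$ with iid standard normal $Z_j$.*

The subtracted term has mean $\operatorname{Tr}Q$ and variance $2\|Q\|^2/(B-1)$. This variance, and the use of $BL$ in place of $N$, are the price of blocking. The weights $\gamma_j$ need not be estimated.

**Theorem 3.2.** *Suppose Assumption 2.1 and (3.3) hold, $N\|C\|^2\to\infty$, and $\liminf\|Q\|>0$. Under $H_0$, $\hat p$ converges in law to the uniform distribution on $\{j2^{1-B}:1\le j\le2^{B-1}\}$.*

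**Theorem 3.3.** *Suppose Assumption 2.1 and (3.3) hold. If $Nd^2\to\infty$, then*
$$
\widehat T/(BLd^2)\to1\ \text{ in probability},\qquad \Pr(\hat p=2^{1-B})\to1 .
$$

We next determine what any test can achieve, without assuming (3.3). Define
$$
\mathcal R(\rho)=\inf_\varphi\Big\{\sup_{d=0}E\varphi+\sup_{d\ge\rho}E(1-\varphi)\Big\},\qquad
\psi(k)=\min\Big\{1,\ \frac1N+\delta_k\sqrt{\frac rN}\Big\}.
$$
The infimum is over all tests based on $X_1,\dots,X_N$. The suprema are over $\mathcal P(S,r)$, and an empty supremum is zero.

**Theorem 3.4.** *For each $\eta\in(0,1)$ there is an integer $K$, depending only on $\eta$, $h$ and $(\delta_k)$, such that for all $N\ge K$ and all integers $2\le r\le S$:*

*(i) $\mathcal R(\rho)\le\eta$ if $\rho^2\ge K\psi(\lfloor N/4\rfloor)$;*

*(ii) $\mathcal R(\rho)\ge1-\eta$ if $\rho^2\le\psi(KN)/K$.*

The two bounds have the same order whenever $\inf_k\delta_{2k}/\delta_k>0$.

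**Corollary 3.2.** *If $\delta_k=k^{-\alpha}$, $\alpha>1$, the minimax squared separation rate over $\mathcal P(S,r)$ is*
$$
\min\{1,\ N^{-1}+r^{1/2}N^{-\alpha-1/2}\}.
$$
*In particular, $d$ is detectable at the rate $N^{-1/2}$ if and only if $r=O(N^{2\alpha-1})$. Moreover, $\mathcal R(\rho)\to0$ for every fixed $\rho>0$ if and only if $r=o(N^{2\alpha+1})$.*

**Remark 3.1.** The obstruction in (ii) does not come from degenerate null processes. When $\delta_k=k^{-\alpha}$ and $r/N^{2\alpha-1}\to\infty$, the null processes in the proof satisfy every condition of Theorem 3.2 except (3.3). The alternatives are Gaussian and satisfy Assumption 2.1. In this range, no test can combine asymptotic level below one with the power stated in Theorem 3.3.

**Remark 3.2.** The test proving (i) covers the whole class, including $C=0$ and $Q=0$. Unlike (3.2), it uses $r$, $(\delta_k)$ and the unit of measurement, and its size is only bounded by $\eta$.

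## 4 Implementation

**Procedure 4.1.**

**1.** [*Form blocks.*] Choose $B$, and let $m$ be a fixed small fraction of $N/B$. Compute $x_{bi}=X_{t_b+i}-\bar X_b$ and $x_{bi}^+=X_{t_b+i+h}-\bar X_b^+$.

**2.** [*Sum over the panel.*] For $b\ne b'$, compute
$$
\widehat M_{bb'}=L^{-2}\sum_{i,j\le L}(x_{bi}^*x_{b'j})\otimes\big((x_{bi}^+)^*x_{b'j}^+\big).
$$
Here $\otimes$ is the Kronecker product, and $x^*y$ has kernel $\sum_sx_s(t)y_s(t')$.

**3.** Find $\hat v$ and evaluate (3.1).

**4.** Evaluate (3.2), and reject if $\hat p$ does not exceed the nominal level.

The cost is linear in $S$, and no array of order eight is formed. With $B=10$ and nominal level $0.05$, the limiting size is $25/512\approx0.049$.

## References

Aston, J. A. D., Pigoli, D. and Tavakoli, S. (2017). Tests for separability in nonparametric covariance operators of random surfaces. *Ann. Statist.* **45**.

Bagchi, P. and Dette, H. (2020). A test for separability in covariance operators of random surfaces. *Ann. Statist.* **48**.

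Bai, L., Dette, H. and Yuan, Z. (2026). Validating spatial-temporal separability for stationary processes. arXiv:2603.26369.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* **157–158**.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* **85**.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**.

Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. *J. Amer. Statist. Assoc.* **105**.

Constantinou, P., Kokoszka, P. and Reimherr, M. (2017). Testing separability of space–time functional processes. *Biometrika* **104**.

Constantinou, P., Kokoszka, P. and Reimherr, M. (2018). Testing separability of functional time series. *J. Time Series Anal.* **39**.

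Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dette, H., Dierickx, G. and Kutta, T. (2022). Quantifying deviations from separability in space-time functional processes. *Bernoulli* **28**.

Dette, H., Dierickx, G. and Kutta, T. (2025). Testing covariance separability for continuous functional data. *J. Time Series Anal.* **46**.

Fox, E. B. and West, M. (2011). Autoregressive models for variance matrices: stationary inverse Wishart processes. arXiv:1107.5239.

Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Ann. Statist.* **38**.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* **49**.

Masak, T., Mayrhofer, M. and Radojičić, U. (2026). Testing covariance separability in high dimensions. arXiv:2607.08388.

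Pitt, M. K. and Walker, S. G. (2005). Constructing stationary time series models using auxiliary variables with applications. *J. Amer. Statist. Assoc.* **100**.

Sung, B. and Hoff, P. D. (2025). Testing separability of high-dimensional covariance matrices. arXiv:2506.17463.

Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*.

Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *Ann. Statist.* **48**.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* **109**.

# Supporting Information

## A Proofs of the results of Section 3

The estimators are shift invariant, so we take $\mu=0$. The symbol $\lesssim$ hides constants depending only on $h$, $B$ and $(\delta_k)$. We take $N$ large enough that $L\gtrsim N$.

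We treat the two pairings $x\diamond y=\langle x,y\rangle$ and $x\diamond y=x^*y$ together, both for panels and for elements of $\mathbb K$. Their norms add up to $\|x^*y\|_+$. Both satisfy
$$
\|(x\boxtimes y)\diamond(x'\boxtimes y')\|=\|x\diamond x'\|\,\|y\diamond y'\|,\qquad \|U\diamond V\|^2=\langle\Phi(U),\Phi(V)\rangle,
$$
where $\Phi(U)=U\otimes U$ for the first pairing and $\Phi(U)=UU^*$ for the second.

For a random $W\in\mathbb K$, put $w_0(W)=\|E\,W\otimes W\|^{1/2}$. Let $w(W)$ be the largest of
$$
w_0(W),\quad\|E\,WW^*\|^{1/2},\quad r^{-1/2}\nu_2(W),\quad r^{-1/4}\nu_2\big((A^{1/2}\otimes I)W\big),\quad r^{-1/4}\nu_2\big((I\otimes A^{1/2})W\big).
$$
We have $\|E\Phi(W)\|=\sup E\langle T,\Phi(W)\rangle$, the supremum being over nonnegative $T$ with $\|T\|\le1$. Hence $w^2$ is a supremum of expected nonnegative quadratic forms. It follows that $w$, like $w_0$ and $[\cdot]$, is a seminorm that conditional expectations do not increase. Also $w\le\nu_2$.

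**Lemma A.1.** *Let $X,X'$ be random panels, $W,W'$ random elements of $\mathbb K$, and $y$ a nonrandom panel.*

*(a) $\nu_4(X\diamond y)\le[X]\|A^{1/2}y\|$, $\ \nu_4(X)\le r^{1/4}[X]$, and $\ \nu_4(A^{1/2}X)\le[X]$.*

*(b) Under independence, $\nu_4(X\diamond X')\le[X][X']$ and $\nu_2(W\diamond W')\le w(W)w(W')$. For the scalar pairing, $w_0$ may replace $w$.*

*(c) For any joint law, $w(X\boxtimes X')\le[X][X']$ and $\|E\,W\otimes W'\|\le w_0(W)w_0(W')$.*

*Proof.* (a) The scalar case is (2.1). For the other pairing, write $\|X^*y\|^2=\sum_k\|X^*yf_k\|^2$ in an orthonormal basis. Apply the triangle inequality for $\nu_2$, and then (2.1). The same calculation with $y$ replaced by the matrices $I$ and $A^{1/2}$ gives the other two bounds.

(b) For the first bound, condition on $X'$ and use (a) twice. For the second, use $E\|W\diamond W'\|^2=\langle E\Phi(W),E\Phi(W')\rangle$.

(c) Let tildes denote an independent copy of the pair. Then
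$$
\|E\Phi(X\boxtimes X')\|^2=E\|X\diamond\tilde X\|^2\|X'\diamond\tilde X'\|^2,\qquad \|E\,W\otimes W'\|^2=E\langle W,\tilde W\rangle\langle W',\tilde W'\rangle .
$$
Apply the Cauchy–Schwarz inequality and (b). The last three entries in $w$ are bounded by the Cauchy–Schwarz inequality and (a). ∎

In particular, $\|C\|=w(C)\le1$. The next lemma is the usual martingale projection argument.

**Lemma A.2.** *Let $q$ be $w$ or $[\cdot]$. Suppose $V_j$ is adapted to a filtration $(\mathcal G_j)_{j\in\mathbb Z}$, and $q(E[V_j|\mathcal G_{j-k}])\le\beta_k$ for $k\ge0$, with $\sum\beta_k<\infty$. Then $q(\sum_{j=1}^JV_j)\lesssim\sqrt J\sum_k\beta_k$.*

*Proof.* Martingale differences satisfy $q(\sum\pi_j)^2\le9\sum q(\pi_j)^2$. For $w$, this follows from orthogonality. For $[\cdot]$, it follows from the Hilbert space inequality $\nu_4(\sum\pi_j)\le3\nu_4\big((\sum\|\pi_j\|^2)^{1/2}\big)$ of Burkholder (1988). Apply this for each $k<M$ to $\pi_j=E[V_j|\mathcal G_{j-k}]-E[V_j|\mathcal G_{j-k-1}]$, and sum over $k$. The remainder is at most $J\beta_M$, which vanishes as $M\to\infty$. ∎

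Let $Y_n=X_{n-h}\boxtimes X_n-C$. By Lemma A.1(c),
$$
w(Y_n-Y_n^{(k)})\le\beta_k,\qquad\text{where }\beta_k=2\ \ (k\le h),\quad \beta_k=2\delta_{k-h}\ \ (k>h). \tag{A.1}
$$
The variable $Y_n^{(k)}$ is centered and independent of the innovations up to time $n-k$. So Lemma A.2 applies to $Y_n$, and likewise to $X_n$. We obtain
$$
w\Big(\sum_{n=1}^JY_n\Big)\lesssim\sqrt J,\qquad w(\bar X_b\boxtimes\bar X_b^+)\lesssim N^{-1},\qquad w(\widehat C_b-C)\lesssim N^{-1/2}. \tag{A.2}
$$

We now decouple the blocks. For $n$ in block $b$, define $X_n^\circ$ by replacing all innovations up to time $t_b-m$ with an independent copy, using a new copy for each block. Let $\widehat C_b^\circ$ be computed from the $X_n^\circ$. The $\widehat C_b^\circ$ are iid with the law of $\widehat C_1$. Each modified block is independent of all earlier blocks, original or modified.

Put $D_n=X_n-X_n^\circ$, so that $[D_{t_b+i}]\le\delta_{m+i}$. Then
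$$
\mathcal E_b:=\widehat C_b-\widehat C_b^\circ=\sum_{i,j}\lambda_{ij}\big(D_i\boxtimes X_j^\circ+X_i^\circ\boxtimes D_j+D_i\boxtimes D_j\big). \tag{A.3}
$$
Here $i,j$ run over block $b$. The nonrandom $|\lambda_{ij}|$ have row and column sums at most $2/L$, and total at most $2$.

**Lemma A.3.** *For a process in $\mathcal P(S,r)$ and $b\ne b'$, the error $R_{bb'}=\widehat M_{bb'}-(\widehat C_b^\circ)^*\widehat C_{b'}^\circ$ satisfies*
$$
E\|R_{bb'}\|_+\lesssim\frac1N\sum_{k>m}\delta_k+\frac{\sqrt r\,\delta_m+r\delta_m^2}{\sqrt N}.
$$
*Under (3.3), this is $o(1/N)$.*

*Proof.* By taking adjoints we may assume $b<b'$. With $W=\widehat C_b-C$, the error for either pairing is
$$
\mathcal E_b\diamond\widehat C_{b'}^\circ+C\diamond\mathcal E_{b'}+W\diamond\mathcal E_{b'} .
$$
By (A.3) and Lemma A.1(c), $w(\mathcal E_b)\lesssim N^{-1}\sum_{k>m}\delta_k$. The first two terms pair independent elements, so Lemma A.1(b) bounds them.

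For the third, expand $W=\sum_kz_k\boxtimes y_k$, where $(z_k)$ is a nonrandom orthonormal basis of the space of panels. The map $z\mapsto z\diamond D_i$ has operator norm at most $\|D_i\|$. So does its tensor product with an identity. Therefore
$$
\|W\diamond(D_i\boxtimes X_j^\circ)\|\le\|D_i\|\Big(\sum_k\|y_k\diamond X_j^\circ\|^2\Big)^{1/2}.
$$
For $j$ in block $b'$, $X_j^\circ$ is independent of $W$. By Lemma A.1(a), the sum has expectation at most $E\|(I\otimes A^{1/2})W\|^2\le\sqrt r\,w(W)^2$. Since $\nu_4(D_i)\le r^{1/4}\delta_m$, the Cauchy–Schwarz inequality gives
$$
E\|W\diamond(D_i\boxtimes X_j^\circ)\|\le\sqrt r\,\delta_m\,w(W).
$$
The term $X_i^\circ\boxtimes D_j$ is symmetric. Finally,
$$
E\|W\diamond(D_i\boxtimes D_j)\|\le\nu_2(W)\nu_4(D_i)\nu_4(D_j)\le r\delta_m^2\,w(W).
$$
Now use (A.2) and (A.3). The last claim follows because (3.3) forces $m\to\infty$. ∎

For a unit vector $f\in\mathbb L\otimes\mathbb L$, put $t(f)=\|C\Pi_f\|^2=\|C\|^2-\|Cf\|^2$. Then $\min_ft(f)=d^2$, and $t(f)\ge\sigma^2\|\Pi_fv\|^2$.

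**Lemma A.4.** *Let $M=(C+\xi)^*(C+\xi')+R$, where $\xi,\xi'$ are independent and $w(\xi),w(\xi')\lesssim N^{-1/2}$. There is a random $a\ge0$ with $Ea^2\lesssim N^{-1}+E\|R\|_+$ such that, for all unit $f$,*
$$
|\operatorname{Tr}(\Pi_fM)-t(f)|\le2a\sqrt{t(f)}+a^2 .
$$

*Proof.* With the convention $0/0=0$,
$$
|\operatorname{Tr}(\Pi_fC^*\xi)|\le\sigma\|\Pi_fv\|\,\|\xi^*u\|+\|\Delta^*\xi\|_+\le\sqrt{t(f)}\,a(\xi),
$$
where $a(\xi)=\|\xi^*u\|+\|\Delta^*\xi\|_+/d$. Lemma A.1(b), applied with the nonrandom elements $uv^*$ and $\Delta/d$, gives $Ea(\xi)^2\lesssim1/N$. It also gives $E\|\xi^*\xi'\|_+\lesssim1/N$. Take $a=a(\xi)+a(\xi')+\|\xi^*\xi'+R\|_+^{1/2}$. ∎

### Proof of Theorem 3.1

*Step 1: expansion of (3.1).* Here $N\sigma^2\to\infty$. Put
$$
\xi_b=\widehat C_b^\circ-C,\qquad V_b=\Delta+\xi_b,\qquad y_b=\sigma v+\xi_b^*u.
$$
Inserting $I=uu^*+\Pi_u$ between the two factors gives
$$
\widehat M_{bb'}=y_by_{b'}^*+H_{bb'}+R_{bb'},\qquad H_{bb'}=V_b^*\Pi_uV_{b'}=V_b^*V_{b'}-(\xi_b^*u)(\xi_{b'}^*u)^* .
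$$
By (A.2) and Lemmas A.1 and A.3,
$$
\|\xi_b^*u\|=O_P(N^{-1/2}),\qquad\|H_{bb'}\|_+=O_P(N^{-1}),\qquad\|R_{bb'}\|_+=o_P(N^{-1}).
$$
Hence $\|\widehat M-\sigma^2vv^*\|_+=O_P(\sigma N^{-1/2})$. So both $\operatorname{Tr}\widehat M$ and the top eigenvalue $\hat\lambda$ equal $\sigma^2(1+o_P(1))$.

The identity $\hat\lambda\Pi_v\hat v=\Pi_v(\widehat M-\sigma^2vv^*)\hat v$ shows that, with a suitable sign, $\|\hat v-v\|=O_P(\sigma^{-1}N^{-1/2})=o_P(1)$. Consequently $\|\widehat\Pi y_b\|=O_P(N^{-1/2})$ and $\langle y_b,\hat v\rangle=\sigma(1+o_P(1))$. It follows that
$$
\operatorname{Tr}(\widehat\Pi\widehat M_{bb'})=\langle\widehat\Pi y_b,\widehat\Pi y_{b'}\rangle+\operatorname{Tr}(\Pi_vH_{bb'})+o_P(N^{-1}),
$$
$$
\sigma^{-1}\widehat\Pi\widehat M_b\hat v=\widehat\Pi y_b+o_P(N^{-1/2}).
$$
The terms $\langle\widehat\Pi y_b,\widehat\Pi y_{b'}\rangle$ cancel in (3.1). Moreover, $\operatorname{Tr}(\Pi_vH_{bb'})=\langle PV_b,PV_{b'}\rangle$ and $P\Delta=\Delta$. Since $w_0(PW)\le w_0(W)$, (A.2) and Lemma A.1(b) allow us to drop the sample means. Thus
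$$
\widehat G_{bb'}=\langle\sqrt L\Delta+PW_b,\ \sqrt L\Delta+PW_{b'}\rangle+o_P(1), \tag{A.4}
$$
where the $W_b$ are iid copies of $W=L^{-1/2}\sum_{n=1}^LY_n$.

*Step 2: reduction to independent summands.* Fix $\ell$ and let $J=\lfloor L/\ell\rfloor$. Let $\zeta_j$ be $\ell^{-1/2}\sum_{(j-1)\ell<n\le j\ell}Y_n$, recomputed after replacing the innovations up to time $(j-1)\ell$ with a new independent copy. The $\zeta_j$ are iid and centered. Denote their covariance by $\Gamma_\ell$.

Let $F_j=\sum_{(j-1)\ell<n\le j\ell}Y_n-\sqrt\ell\,\zeta_j$. Let $\mathcal G_j$ be generated by the innovations up to time $j\ell$ and the copies used for $\zeta_1,\dots,\zeta_j$. By (A.1),
$$
w(F_j)\le\sum_k\beta_k,\qquad w(E[F_j|\mathcal G_{j-k}])\le\sum_{i=1}^\ell\beta_{(k-1)\ell+i}\quad(k\ge1).
$$
Lemma A.2 gives $w(\sum_{j\le J}F_j)\lesssim\sqrt J$. Using (A.2) for the last $L-J\ell$ terms and the change of normalization, we get
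$$
w(W-Z)\lesssim\ell^{-1/2}+(\ell/L)^{1/2},\qquad Z=J^{-1/2}\sum_{j\le J}\zeta_j . \tag{A.5}
$$
By Lemma A.1(c), the same bound holds for $\|\Gamma_L-\Gamma_\ell\|$, for all $L\ge\ell$. Letting $L\to\infty$ for a given process yields $\|\Gamma-\Gamma_\ell\|\lesssim\ell^{-1/2}$. With $Q_\ell=P\Gamma_\ell P$, we thus have $\|Q\|\lesssim1$ and $\|Q-Q_\ell\|\lesssim\ell^{-1/2}$.

The inner products in (A.4) and the $\langle U_b,U_{b'}\rangle$ have bounded second moments, which proves tightness. It remains to compare characteristic functions at each fixed argument $(s_{bb'})_{b<b'}$.

*Step 3: uniform integrability.* Call a sequence of variables, indexed by $N$, *regular* if its squares are uniformly integrable. Regularity is preserved by finite sums, conditional expectations and products of independent variables.

Let $\mathcal Y,\mathcal Y'$ be independent copies of $X_0\boxtimes X_h$. By Assumption 2.1,
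$$
\|\mathcal Y\diamond\mathcal Y'\|\le\tfrac12\big(\|X_0\diamond X_0'\|^2+\|X_h\diamond X_h'\|^2\big)
$$
is regular. For nonrandom $V\in\mathbb K$ and an event $\Omega$ determined by $\mathcal Y$,
$$
E\|\mathcal Y\diamond V\|^21_\Omega\le\|V\|^2\,\|E\Phi(\mathcal Y)1_\Omega\|\le\|V\|^2\big(E\|\mathcal Y\diamond\mathcal Y'\|^21_\Omega\big)^{1/2}.
$$
So $\|\mathcal Y\diamond V\|$ is regular if $\|V\|=O(1)$. In particular, $\|\mathcal Y^*u\|$ is regular. Also
$$
|\langle P\mathcal Y,\mathcal Y'\rangle|\le\|\mathcal Y^*\mathcal Y'\|_++\|\mathcal Y^*u\|\,\|\mathcal Y'^*u\| .
$$
Let $\zeta$ be a copy of $\zeta_1$, independent of everything else. For fixed $\ell$, these bounds show that $\langle\zeta,\sqrt L\Delta\rangle$ and $\langle\zeta,P\zeta_1\rangle$ are regular.

The variable $\langle\zeta,PZ\rangle$ is regular too. Given $\zeta$, it is a normalized sum of iid centered terms. Truncate these at level $z$ and recenter conditionally. The truncated sum has fourth moment at most $48z^4$. The rest has second moment at most $E\langle\zeta,P\zeta_1\rangle^21\{|\langle\zeta,P\zeta_1\rangle|>z\}$, which is uniformly small for large $z$.

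Finally, let $U$ be centered Gaussian with covariance $Q_\ell$. Then $\langle\zeta,U\rangle$ has the law of an independent standard normal variable times $E[\langle\zeta,P\zeta_1\rangle^2|\zeta]^{1/2}$, and is regular.

*Step 4: Gaussian replacement.* By (A.5) and Lemma A.1(b), replacing each $W_b$ in (A.4) by a copy $Z_b$ of $Z$ changes the characteristic function by $O(\ell^{-1/2})+o(1)$.

Next replace the $PZ_b$, one at a time, by independent centered Gaussian elements with covariance $Q_\ell$. The exponent depends on $PZ_b$ only through $\langle Z_b,V\rangle$. Here $V=PV$ is a fixed linear combination of $\sqrt L\Delta$ and the other blocks. By Step 3, $\beta=\langle\zeta,V\rangle$ is regular. So is $\beta'$, an independent standard normal variable times $E[\beta^2|V]^{1/2}$. Condition on the other blocks and expand each of the $J$ factors of the characteristic function to second order. One replacement then costs at most
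$$
E\min\{\beta^2,|\beta|^3/\sqrt J\}+E\min\{\beta'^2,|\beta'|^3/\sqrt J\}\to0 .
$$

Last, change $Q_\ell$ to $Q$, again one block at a time. Each change costs at most
$$
E|\langle(Q-Q_\ell)V,V\rangle|\le E\langle|Q-Q_\ell|V,V\rangle\le\|Q-Q_\ell\|\,w_0(V)^2=O(\ell^{-1/2}).
$$
Let $N\to\infty$ and then $\ell\to\infty$. The difference of the characteristic functions tends to zero. Tightness and a subsequence argument finish the proof. ∎

### Proof of Corollary 3.1

With $\bar U$ the average of the $U_b$,
$$
\frac1{B-1}\sum_{b\ne b'}\langle U_b,U_{b'}\rangle=B\|\bar U\|^2-\frac1{B-1}\sum_b\|U_b-\bar U\|^2 .
$$
The two terms are independent. Expand the second in the eigenbasis of $Q$. ∎

### Proof of Theorem 3.2

Pass to a subsequence along which both arrays in Theorem 3.1 converge in law to an array $G$. Since $\Delta=0$, the law of $G$ is invariant under $G_{bb'}\mapsto e_be_{b'}G_{bb'}$.

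The $\langle U_b,U_{b'}\rangle$, $b<b'$, are uncorrelated with variance $\|Q\|^2$. For $e\ne\pm e'$, the Gaussian version $\pi$ of $T(e)-T(e')$ therefore has $\nu_2(\pi)\gtrsim\|Q\|$. Carbery and Wright (2001, Theorem 8) show that every nonzero quadratic polynomial in Gaussian variables satisfies $\Pr(|\pi|\le z\nu_2(\pi))\le c\sqrt z$, with $c$ absolute. This bound passes to mean square limits. As $\liminf\|Q\|>0$, the $2^{B-1}$ statistics computed from $G$ are almost surely distinct.

By invariance, the rank of the statistic with $e=(1,\dots,1)$ is uniform. The rank is almost surely continuous at $G$, so the continuous mapping theorem applies. ∎

### Proof of Theorem 3.3

We have $t(f)\ge d^2$ and $Nd^2\to\infty$. Lemmas A.3 and A.4 therefore give $\operatorname{Tr}(\Pi_f\widehat M_{bb'})=t(f)(1+o_P(1))$, uniformly in $f$. Since $\hat v$ minimizes $\operatorname{Tr}(\Pi_f\widehat M)$, it follows that $t(\hat v)=d^2(1+o_P(1))$.

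Also $N\|C\|^2\to\infty$, so $\|\widehat M_{bb'}-C^*C\|_+=O_P(\|C\|N^{-1/2})$. Thus $\operatorname{Tr}\widehat M=\|C\|^2(1+o_P(1))$, and
$$
\widehat\Pi\widehat M_b\hat v=\widehat\Pi(\widehat M_b-\widehat M)\hat v=O_P(\|C\|N^{-1/2}).
$$
The fraction in (3.1) is therefore $O_P(1/N)$, and $\widehat G_{bb'}/(Ld^2)\to1$ in probability. When all $\widehat G_{bb'}$ are positive, $T(e)<\widehat T$ for every nonconstant $e$. ∎

### Proof of Theorem 3.4(i)

Take $B=2$, $m=\lfloor N/4\rfloor$ and $\tau=\delta_m\sqrt{r/N}$. We construct $\hat d$ with
$$
\sup_{\mathcal P(S,r)}E(\hat d-d)^2\lesssim\psi(m). \tag{A.6}
$$
By Markov's inequality, the test that rejects when $\hat d>\rho/2$ then proves (i). If $\tau>1$, take $\hat d=0$. From now on, $\tau\le1$.

It suffices to find a statistic $M$ as in Lemma A.4 with $E\|R\|_+\lesssim N^{-1}+\tau$. Indeed, considering $\sqrt{t(f)}\ge3a$ and $\sqrt{t(f)}<3a$ separately, that lemma gives
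$$
\big|\max\{0,\operatorname{Tr}(\Pi_fM)\}^{1/2}-t(f)^{1/2}\big|\le3a .
$$
So $\hat d=\inf_f\max\{0,\operatorname{Tr}(\Pi_fM)\}^{1/2}$ satisfies (A.6).

If $r\delta_m^2\le1$, Lemma A.3 shows that $M=\widehat M_{12}$ works. Suppose then that $r\delta_m^2>1$. Since $m\delta_m\lesssim1$, we have $\sqrt r\gtrsim N$. In this case we trim the first block.

Write $\widehat C_1=L^{-1}\sum_{i\le L}x_i\boxtimes x_{L+i}$, where $x_1,\dots,x_{2L}$ are the centered panels in its definition. Then $[x_i]\le2$. Put
$$
\omega_i=\sum_{j\le2L}\|x_i^*x_j\|_+ .
$$
Comparing $X_{n+k}$ with $X_{n+k}^{(k)}$, Lemma A.1 gives $\nu_2(X_n\diamond X_{n+k})\le1+\sqrt r\delta_k$ for $k\ge1$. For $k=0$ the bound is $\sqrt r$. The coefficients expressing the $x_i$ through the $X_n$ have bounded absolute row and column sums. Hence
$$
\nu_2(\omega_i)\lesssim N+\sqrt r\lesssim\sqrt r .
$$

We use an operator form of Selberg's extension of Bessel's inequality: for every panel $y$,
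$$
\sum_i\|x_i\diamond y\|^2/\omega_i\le\|y\|^2 . \tag{A.7}
$$
Terms with $x_i=0$ are omitted. To prove it, put $T_iy=x_i\diamond y$. Then $\|T_iT_j^*\|_{\rm op}\le\|x_i^*x_j\|_+$, and so $\|\sum T_i^*z_i\|^2\le\sum\omega_i\|z_i\|^2$. Take $z_i=T_iy/\omega_i$. The left side $s$ of (A.7) satisfies $s=\langle y,\sum T_i^*z_i\rangle\le\|y\|\sqrt s$, as required.

Obtain $\widetilde C_1$ from $\widehat C_1$ by deleting each term with $\max(\omega_i,\omega_{L+i})>\sqrt r/\tau$. Let $M=\widetilde C_1^*\widehat C_2$. It has the form in Lemma A.4, with
$$
\xi=\widehat C_1-C,\qquad\xi'=\widehat C_2^\circ-C,\qquad R=(\widetilde C_1-\widehat C_1)^*\widehat C_2^\circ+\widetilde C_1^*\mathcal E_2 .
$$
A given term is deleted with probability $\lesssim\tau^2$. By Lemma A.1, $\nu_2\big((x_i\boxtimes x_{L+i})\diamond\widehat C_2^\circ\big)\lesssim1$. So the first part of $R$ has expected norm $\lesssim\tau$.

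For the second part, use (A.3), with $j,k$ in block 2. By (A.7) and the Cauchy–Schwarz inequality,
$$
\|\widetilde C_1\diamond(D_j\boxtimes X_k^\circ)\|\le\frac{\|D_j\|}L\Big(\sum_{i\le L}\omega_i\|x_{L+i}\diamond X_k^\circ\|^2\Big)^{1/2}.
$$
Each summand has expectation at most $\nu_2(\omega_i)\,\nu_4(x_{L+i}\diamond X_k^\circ)^2\lesssim\sqrt r$. The right side therefore has expectation $\lesssim r^{1/4}\delta_mL^{-1}(L\sqrt r)^{1/2}\lesssim\tau$. The term $X_j^\circ\boxtimes D_k$ is symmetric. Finally, trimming and (A.7) give
$$
\|\widetilde C_1\diamond(D_j\boxtimes D_k)\|\le\frac{\sqrt r}{\tau L}\|D_j\|\,\|D_k\|,
$$
whose expectation is at most $r\delta_m^2/(\tau L)\lesssim\tau$. Thus $E\|R\|_+\lesssim\tau$. ∎

### Proof of Theorem 3.4(ii)

Choose an integer $K$ with $e^{-1/\sqrt K}-e^{-\sqrt K}>1-\eta/2$, and put
$$
\theta=\min\{1,\delta_{KN}\sqrt{r/N}\}.
$$
We show that $\mathcal R(\rho)\ge1-\eta$ for $\rho^2=c\max(\theta,1/N)$ and $N\ge N_0$. The constants $c>0$ and $N_0$ depend only on $\eta$, $h$ and $(\delta_k)$. Since $\psi(KN)\le2\max(\theta,1/N)$, enlarging $K$ then gives (ii).

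*Step 1: the alternatives.* Let $\phi_1,\phi_2\in\mathbb L$ be orthonormal. Let $y_n$ be iid $N(0,I_r)$, independent of a sequence $x_n\in\mathbb R^r$. Define
$$
X_n(t)=c_0r^{-1/4}\big\{(x_n+x_{n-h})\phi_1(t)+(y_n+y_{n-h})\phi_2(t)\big\}, \tag{A.8}
$$
and take $A=r^{-1/2}I_r$. Pad both with zeros if $S>r$. For a random vector $z\in\mathbb R^r$,
$$
[r^{-1/4}z\phi_i]\le\sup_{\|a\|=1}\nu_4(a^\top z). \tag{A.9}
$$

Let $\mathbb P_\Sigma$ be the law of (A.8) when the $x_n$ are iid $N(0,\Sigma)$. Suppose the eigenvalues $\lambda_i$ of $\Sigma$ lie in $[1/4,4]$. Then $[X_0]\lesssim c_0$, and $X_0^{(k)}=X_0$ for $k>h$. So $\mathbb P_\Sigma\in\mathcal P(S,r)$ if $c_0$ is small.

The operator $C$ has two nonzero columns. They are $\Sigma$ and $I_r$, multiplied by $c_0^2r^{-1/2}$, and by a further factor $4$ if $h=0$. The smaller eigenvalue of a $2\times2$ Gram matrix is at least its determinant divided by its trace. Therefore
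$$
d^2\ge\frac{c_0^4}{r}\cdot\frac{r\|\Sigma\|^2-(\operatorname{Tr}\Sigma)^2}{17r}=\frac{c_0^4}{17r^2}\sum_{i<j}(\lambda_i-\lambda_j)^2 . \tag{A.10}
$$

For the term $1/N$, use this construction in dimension $2$, noting that $\mathcal P(S,2)\subset\mathcal P(S,r)$. Compare $\Sigma=I_2$, for which $d=0$, with $\Sigma=\operatorname{diag}(1+\eta/\sqrt N,1)$. The Kullback–Leibler divergence of the samples is at most $(N+h)\eta^2/(4N)$. By Pinsker's inequality, their total variation distance is at most $\eta$. By (A.10), the alternative has $d^2\ge c_0^4\eta^2/(68N)$.

We may now assume $\theta\ge1/N$. Then $r\ge(N\delta_{KN}^2)^{-1}$. As $k\delta_k\to0$, this gives $r\ge KN$ for large $N$.

*Step 2: a prior on $\Sigma$.* Let $\kappa=\lceil16r/\theta\rceil$ and $\Sigma^{-1}=G^\top G/\kappa$, where $G$ is a $(\kappa+r+1)\times r$ standard Gaussian matrix. Then $E\Sigma=I_r$.

With probability at least $1-2e^{-r/2}$, all singular values of $G$ are within $2\sqrt r$ of $\sqrt{\kappa+r+1}$ (Davidson and Szarek, 2001, Theorem II.13). On this event, all $\lambda_i$ lie in $[1/4,4]$. Split the columns of $G$ into two nearly equal groups $G_1,G_2$. On the same event,
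$$
256\sum_{i<j}(\lambda_i-\lambda_j)^2\ge\sum_{i<j}(\lambda_i^{-1}-\lambda_j^{-1})^2=r\min_z\|\Sigma^{-1}-zI\|^2\ge\frac r{\kappa^2}\|G_1^\top G_2\|^2 .
$$
The last squared norm is at least the smallest squared singular value of $G_1$, times the squared norm of the projection of $G_2$ on the column space of $G_1$. The first factor is at least $\kappa/4$. The second is chi–square with $\lfloor r/2\rfloor\lceil r/2\rceil$ degrees of freedom, and exceeds $r^2/8$ with probability tending to one. Hence, with prior probability $1-o(1)$,
$$
\mathbb P_\Sigma\in\mathcal P(S,r)\qquad\text{and}\qquad d^2\gtrsim c_0^4r/\kappa\gtrsim c_0^4\theta . \tag{A.11}
$$

Let $z_1,z_2,\dots$ be iid $N(0,\Sigma)$ given $\Sigma$, and put $V_j=\sum_{i\le j}z_iz_i^\top$. By conjugacy, the density of $z_{j+1}$ given $z_1,\dots,z_j$ is proportional to $\{1+z^\top(\kappa I+V_j)^{-1}z\}^{-(\kappa+r+2+j)/2}$. This exchangeable sequence can therefore be generated by
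$$
z_{j+1}=(\kappa I+V_j)^{1/2}g/\chi. \tag{A.12}
$$
At each step, $g\sim N(0,I_r)$ and $\chi^2\sim\chi^2_{\kappa+2+j}$ are new independent variables.

We claim that $z_{j+1}$ is close to $g$ for $j\le KN$. Recall that $KN\le r\le\kappa/16$. We have
$$
z_{j+1}-g=\Big(\frac{\sqrt\kappa}\chi-1\Big)g+\frac{\sqrt\kappa}\chi\big\{(I+V_j/\kappa)^{1/2}-I\big\}g .
$$
The bound $|\sqrt\kappa/\chi-1|\le|\chi^2-\kappa|/\chi^2$ gives $\nu_8(\sqrt\kappa/\chi-1)\lesssim\kappa^{-1/2}+j/\kappa$. Also $\|\{(I+V_j/\kappa)^{1/2}-I\}g\|\le\|V_jg\|/(2\kappa)$.

By (A.12), $\nu_8(\|z_1\|^2)\lesssim r$. Moreover, $\langle z_1,z_2\rangle=(\kappa+\|z_1\|^2)^{1/2}\langle z_1,g\rangle/\chi$, so $\nu_8(\langle z_1,z_2\rangle)\lesssim\sqrt r$. Exchangeability now gives
$$
\nu_8(V_jg)^2\lesssim\nu_8(V_j)^2\le\sum_{i,i'\le j}\nu_8(\langle z_i,z_{i'}\rangle)^2\lesssim jr^2+j^2r\lesssim jr^2 .
$$
The law of $z_{j+1}-g$ is rotation invariant. For every unit vector $a$, it follows that
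$$
\nu_8\big(a^\top(z_{j+1}-g)\big)\lesssim\frac{\nu_8(z_{j+1}-g)}{\sqrt r}\lesssim\frac1{\sqrt\kappa}+\frac{\sqrt{jr}}\kappa\lesssim\theta\sqrt{\frac{KN}r}\le\sqrt K\,\delta_{KN}. \tag{A.13}
$$
The third inequality uses $\theta\ge1/N$.

*Step 3: a separable process imitating the mixture.* Mark each integer independently with probability $p=1/(\sqrt KN)$. Let $a_n\ge0$ be the time elapsed since the last mark at or before $n$, and put $J=KN-h$. Let $g_n$ be iid $N(0,I_r)$.

Restart the recursion (A.12) at every mark. If $a_n<J$, let $x_n$ be its term number $a_n+1$, generated with $g=g_n$. Otherwise put $x_n=g_n$. Define $X_n$ by (A.8). The innovation $\varepsilon_n$ consists of the mark indicator, $g_n$, $y_n$, and one chi variable for each possible value of $a_n$. Then $X_n$ is a fixed function of the last $KN$ innovations.

The $x_n$ are martingale differences with covariance $I_r$. So $X_n$ has the same autocovariances as the Gaussian process $X_n^G$ obtained by putting $x_n=g_n$. In particular, it is separable at every lag.

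By (A.9) and (A.13), $[X_n-X_n^G]\lesssim c_0\sqrt K\delta_{KN}$. We check Definition 2.1 in three ranges.

- For $k\ge KN$, $X_0^{(k)}=X_0$.
- For $h<k<KN$, the replacement leaves $X_0^G$ unchanged. Hence $[X_0-X_0^{(k)}]\lesssim c_0\sqrt K\delta_{KN}\le c_0\sqrt K\delta_k$.
- For $k\le h$, $[X_0-X_0^{(k)}]\le2[X_0]$, and $[X_0]\lesssim c_0\sqrt K$.

Thus the process lies in $\mathcal P(S,r)$ for a small $c_0$ depending only on $K$, $h$ and $(\delta_k)$.

Consider the event $\{N+h-1\le a_N<J\}$, which depends only on the marks. Its probability is
$$
(1-p)^{N+h-1}-(1-p)^J\to e^{-1/\sqrt K}-e^{-\sqrt K}>1-\eta/2 .
$$
Given any configuration of marks in this event, $x_{1-h},\dots,x_N$ are consecutive terms of a single run of (A.12). The conditional law of $X_1,\dots,X_N$ is then exactly the prior mixture of the $\mathbb P_\Sigma$.

Condition the prior on (A.11). For large $N$, the resulting mixture of alternatives is within total variation distance $\eta$ of the null law. The two error probabilities of any test therefore sum to at least $1-\eta$. ∎

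Corollary 3.2 follows by substituting $\delta_k=k^{-\alpha}$.

### Proof of Remark 3.1

In the stated range $N\theta\to\infty$, so Steps 2 and 3 apply and the alternatives have $Nd^2\to\infty$. By (A.13) and Gaussian moment bounds, all the processes satisfy (2.1) with exponent $8$ and a bounded constant. This gives Assumption 2.1. For the null process, $\|C\|\ge c_0^2$. It remains to bound $\|Q\|$ from below.

The difference $Y_n-Y_n^G$ is centered and depends on the last $KN+h$ innovations. It satisfies $w(Y_n-Y_n^G)=O(\delta_{KN})$. Lemmas A.2 and A.1(c) give
$$
\|\Gamma-\Gamma^G\|=O(N\delta_{KN})\to0.
$$
The two processes have the same $C$, and hence the same $P$.

Consider the $r(r-1)$ orthonormal coordinate directions in $\mathbb K$ with row $(s,s')$, $s\ne s'\le r$, and column $\phi_1\otimes\phi_2$. Each is fixed by $P$. The corresponding coordinate of $Y_n^G$ is
$$
c_0^2r^{-1/2}(g_{n-h,s}+g_{n-2h,s})(y_{n,s'}+y_{n-h,s'}).
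$$
Its autocovariances are nonnegative, so its long–run variance is at least $c_0^4/r$. Hence $\|P\Gamma^GP\|^2\ge c_0^8/2$, and $\liminf\|Q\|>0$. ∎
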